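\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\tA}{\widetilde{\mathcal{A}}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\one}{\mathbf{1}}

\title[Darboux transformations of birth--death processes]{A short proof of the admissibility theorems for Darboux transformations of birth--death processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arcia-Manoleskos and Dom\'inguez de la Iglesia determined the bidiagonal LU and UL factorizations of a birth--death generator on $\mathbb{N}_0$ whose reversed product is again such a generator, absorption being allowed only from state $0$. We give a short, self-contained proof of their two theorems, including the uniqueness and the explicit form of the normalized factors. An LU factorization is treated as a UL factorization with a zero in the corner, so that one computation covers both. The first column of the inverse of the lower factor reduces this computation to a telescoping sum. The two regimes of the UL case, which arise under the determinacy condition of the original paper, follow from a convex combination of two positive sequences.

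\smallskip
\noindent\textbf{Keywords:} birth--death processes, bidiagonal factorizations, Darboux transformations, harmonic sequences.

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification:} 60J27, 15A23, 42C05.
\end{abstract}

\maketitle

\section{Introduction}

A birth--death process moves on $\mathbb{N}_0$ by steps of size one, so its infinitesimal generator $\cA$ is a tridiagonal matrix. Since the work of Karlin and McGregor \cite{KM1,KM2}, this has made the methods of Jacobi matrices and orthogonal polynomials available for its study. One of these methods is the \emph{Darboux transformation}: write the matrix as a product of two bidiagonal factors, and multiply them in the opposite order.

\smallskip

In discrete time, Gr\"unbaum and de la Iglesia \cite{GdI} took both factors to be stochastic, which makes the reversed product stochastic as well. In continuous time one has to decide for which lower--upper (LU) and upper--lower (UL) factorizations
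\[
\cA=\tA_L\tA_U,\qquad \cA=\cA_U\cA_L,
\]
the matrices $\hA=\tA_U\tA_L$ and $\tA=\cA_L\cA_U$ are birth--death generators. Arcia-Manoleskos and Dom\'inguez de la Iglesia answered this question in the two main theorems of \cite[Sections~3 and~4]{AD1}. Their sequel \cite{AD2} applies these theorems to linear and quadratic rates and refers to \cite{AD1} for the proofs. We know of no other proof.

\smallskip

The argument of \cite{AD1} treats the two factorizations separately. For each of them it solves a nonlinear recurrence for a quotient of coefficients, then a linear recurrence for the row sums of a factor, and then an inhomogeneous recurrence for the coefficients themselves. The UL case also uses the associated polynomials, and the divergence of a series $T$, which separates its two regimes, is established in four cases according to the long-term behavior of the process. We replace these steps by three observations:

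\begin{itemize}
\item In a UL factorization, the first column $u$ of $\cA_L^{-1}$ is harmonic for $\cA$ away from state $0$, and hence explicit. All four sequences of coefficients are then expressed through $u$ and one free sequence $d$, and the row sums of the reversed product prescribe the increments of $d$ (Proposition~\ref{prop}).
\smallskip
\item Adding a column to one factor and a row to the other turns an LU factorization into a UL factorization. The LU theorem therefore needs no computation of its own (Theorem~\ref{thLU}).
\smallskip
\item The sequence $u$ is an affine function of the parameter of the factorization. This bounds $T$ from below in one line and disposes of the four cases (Theorem~\ref{thUL}).
\end{itemize}

The theorems and the formulas for the factors belong to \cite{AD1}; our contribution is the proof. The comparison above is with the version of \cite{AD1} that assumes the determinacy condition \eqref{det} throughout. A later version already notes that the general inequalities, \eqref{condLU} and \eqref{condUL} below, do not need it. We prove them in that generality, and we use \eqref{det} only to specialize them. The final formulas are written in terms of $u$ and $d$ in \cite{AD1} and in \cite[Section~2]{AD2}. Here that form is obtained at the outset, with $d$ arbitrary.

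\smallskip

Several of the underlying ideas are older. Building a factor from a solution of the eigenvalue equation is Darboux's classical method; for Jacobi matrices see \cite{BM,Yo}. The view of the LU factorization as the UL factorization with parameter zero is implicit in the theory of chain sequences \cite{Ch}. Birth--death generators are intertwined by discrete gradients with an arbitrary positive weight in \cite{CJ}, and families of diagonally similar birth--death generators are studied in \cite{LPSD}. No result from these works, or from \cite{AD1,AD2}, is used in our proofs.

\smallskip

Section~\ref{sec2} fixes the notation and contains the computation common to both theorems. Sections~\ref{sec3} and~\ref{sec4} treat the LU and the UL factorization, respectively. Section~\ref{sec5} evaluates the criteria for the $M/M/1$ queue, and Section~\ref{sec6} comments on the structure of the transformed rates.

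\section{Preliminaries}\label{sec2}

Vectors and matrices are real and indexed by $\mathbb{N}_0$. Every matrix below has finitely many nonzero entries in each row, so all products are defined and associative. We write $\one=(1,1,\ldots)^T$ and $e_0=(1,0,\ldots)^T$. Empty sums are zero, and $1/\infty=0$.

A \emph{birth--death generator with absorption rate $\mu_0\ge0$} is a tridiagonal matrix $\cA$ with positive entries next to the diagonal and with $\cA\one=-\mu_0e_0$. Thus
\begin{equation}\label{gen}
\cA=\begin{pmatrix}
-(\lambda_0+\mu_0)&\lambda_0&&\\
\mu_1&-(\lambda_1+\mu_1)&\lambda_1&\\
&\ddots&\ddots&\ddots
\end{pmatrix},\qquad \lambda_n,\mu_{n+1}>0,\quad n\ge0.
\end{equation}
We fix such a matrix. Its potential coefficients are determined by
\begin{equation}\label{pot}
\pi_0=1,\qquad \mu_{n+1}\pi_{n+1}=\lambda_n\pi_n,\quad n\ge0.
\end{equation}
Put
\[
a_n=\sum_{k=0}^{n-1}\frac1{\lambda_k\pi_k},\quad h_n=1+\mu_0a_n,\quad
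A=\lim_{n\to\infty}a_n,\quad B=\sum_{n=0}^\infty\pi_n,\quad S=\sum_{n=0}^\infty\pi_nh_n^2.
\]
The number $h_n$ is denoted by $Q_n(0)$ in \cite{AD1}. The standing assumption of that paper, which expresses the determinacy of the spectral measure, is
\begin{equation}\label{det}
A+B=\infty\quad\text{if }\mu_0=0,\qquad\qquad S=\infty\quad\text{if }\mu_0>0.
\end{equation}
We assume it only where we say so.

\smallskip

All the upper bounds on the parameters will come from one fact. Let $b>0$ and $c\in\mathbb{R}$, and let $W_n$ be the partial sums of an infinite series of positive terms with sum $W\le\infty$. Since $b/W_n$ decreases strictly to $b/W$,
\begin{equation}\label{pos}
b-cW_n>0\ \text{ for all }n\quad\Longleftrightarrow\quad c\le b/W.
\end{equation}

\begin{lemma}\label{lem}
For $X\in\mathbb{R}$, the only solution of $\cA u=-Xe_0$ with $u_0=1$ is
\begin{equation}\label{u}
u_n=1-(X-\mu_0)a_n,\quad n\ge0.
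\end{equation}
\end{lemma}

\begin{proof}
Let $J_n=\lambda_n\pi_n(u_{n+1}-u_n)$. Row $0$ of the equation says that $J_0=\mu_0-X$. By \eqref{pot}, row $n\ge1$ multiplied by $\pi_n$ says that $J_n=J_{n-1}$. Hence the equation is equivalent to $u_{n+1}-u_n=(\mu_0-X)/(\lambda_n\pi_n)$ for all $n\ge0$.
\end{proof}

Now consider bidiagonal matrices
\begin{equation}\label{factors}
\cA_U=\begin{pmatrix}y_0&x_0&&\\&y_1&x_1&\\&&\ddots&\ddots\end{pmatrix},\qquad
\cA_L=\begin{pmatrix}s_0&&\\r_1&s_1&\\&\ddots&\ddots\end{pmatrix}.
\end{equation}
If $\cA_L\cA_U$ is a birth--death generator, then $s_0x_0>0$. Dividing $\cA_L$ by $s_0$ and multiplying $\cA_U$ by $s_0$ changes neither of the two products. So nothing is lost, in either order of the factors, by considering only \emph{normalized} factorizations, those in which the top left entry of the lower factor is $1$.

\begin{proposition}\label{prop}
Let $s_0=1$ and $y_0=-X$, where $X\in\mathbb{R}$, and let $u$ be given by \eqref{u}. Then $\cA=\cA_U\cA_L$ if and only if no $u_n$ vanishes and there are nonzero numbers $d_0,d_1,\ldots$ such that, with $d_{-1}=X$,
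\begin{equation}\label{coef}
x_n=\frac{d_n}{\pi_nu_n},\quad y_n=-\frac{d_{n-1}}{\pi_nu_n},\quad
s_{n+1}=\frac{\lambda_n\pi_nu_n}{d_n},\quad r_{n+1}=-\frac{\lambda_n\pi_nu_{n+1}}{d_n},\quad n\ge0.
\end{equation}
In that case the tridiagonal matrix $M=\cA_L\cA_U$ has off-diagonal entries
\begin{equation}\label{rates}
M_{0,1}=d_0,\qquad
M_{n+1,n}=\lambda_n\frac{u_{n+1}}{u_n}\frac{d_{n-1}}{d_n},\qquad
M_{n+1,n+2}=\mu_{n+1}\frac{u_n}{u_{n+1}}\frac{d_{n+1}}{d_n},\quad n\ge0,
\end{equation}
and row sums
\begin{equation}\label{rows}
(M\one)_0=\kappa_0,\qquad (M\one)_{n+1}=s_{n+1}u_{n+1}(\kappa_{n+1}-\kappa_n),\qquad
\text{where}\quad\kappa_n=\frac{d_n-d_{n-1}}{\pi_nu_n^2}.
\end{equation}
\end{proposition}

\begin{proof}
The matrix $\cA-\cA_U\cA_L$ is diagonal exactly when
\begin{equation}\label{off}
x_ns_{n+1}=\lambda_n,\qquad y_{n+1}r_{n+1}=\mu_{n+1},\quad n\ge0.
\end{equation}
Assume this. The four coefficients in \eqref{off} are then nonzero, so the solution of $\cA_Lv=e_0$, given by $v_0=1$ and $v_{n+1}=-r_{n+1}v_n/s_{n+1}$, has no zero term. A diagonal matrix therefore vanishes if and only if it annihilates $v$. Now
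\[
\cA_U\cA_Lv=\cA_Ue_0=-Xe_0,
\]
so, by Lemma~\ref{lem}, $\cA=\cA_U\cA_L$ if and only if $v=u$. Thus the factorization is equivalent to \eqref{off} together with
\begin{equation}\label{ker}
r_{n+1}u_n+s_{n+1}u_{n+1}=0,\quad n\ge0,
\end{equation}
and it forces $u_n\ne0$ for all $n$.

Given a factorization, put $d_n=\pi_nu_nx_n\neq0$. Reading off $s_{n+1}$ from \eqref{off}, then $r_{n+1}$ from \eqref{ker}, and then $y_{n+1}$ from \eqref{off} and \eqref{pot}, we get \eqref{coef}. Conversely, the coefficients \eqref{coef} satisfy \eqref{off} and \eqref{ker}.

Substituting \eqref{coef} in $M_{n,n+1}=s_nx_n$ and $M_{n+1,n}=r_{n+1}y_n$ gives \eqref{rates}. Finally, $(\cA_U\one)_n=x_n+y_n=\kappa_nu_n$. Applying $\cA_L$ and using \eqref{ker} gives \eqref{rows}.
\end{proof}

\section{The LU factorization and its Darboux transformation}\label{sec3}

Let $\tA_L$ and $\tA_U$ be as in \eqref{factors}, with entries $\tilde s_n,\tilde r_n$ and $\tilde y_n,\tilde x_n$. Add a zero column to the first and the row $e_0^T$ to the second:
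\begin{equation}\label{border}
\cA_U=\begin{pmatrix}0&\tA_L\end{pmatrix},\qquad \cA_L=\begin{pmatrix}e_0^T\\ \tA_U\end{pmatrix}.
\end{equation}
The pairs obtained in this way are exactly the pairs \eqref{factors} with $s_0=1$ and $y_0=0$, the other entries being related by
\[
(x_n,\;y_{n+1},\;s_{n+1},\;r_{n+1})=(\tilde s_n,\;\tilde r_{n+1},\;\tilde x_n,\;\tilde y_n),\quad n\ge0.
\]
With $\hA=\tA_U\tA_L$, block multiplication gives
\begin{equation}\label{block}
\cA_U\cA_L=\tA_L\tA_U,\qquad M=\cA_L\cA_U=\begin{pmatrix}0&\tilde s_0e_0^T\\0&\hA\end{pmatrix}.
\end{equation}
The LU factorizations of $\cA$ are therefore described by Proposition~\ref{prop} with $X=0$, that is, with $u=h$.

\begin{theorem}[{\cite[Section~3]{AD1}}]\label{thLU}
Let $\hat\mu_0\ge0$. There is a normalized factorization $\cA=\tA_L\tA_U$ for which $\hA$ is a birth--death generator with absorption rate $\hat\mu_0$ if and only if
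\begin{equation}\label{condLU}
\hat\mu_0\le(\lambda_0+\mu_0)\Big(1+\frac1{S-1}\Big).
\end{equation}
The factorization is then unique. With
\begin{equation}\label{dLU}
d_n=1-\Big(\frac{\hat\mu_0}{\lambda_0+\mu_0}-1\Big)\sum_{k=1}^n\pi_kh_k^2,\quad n\ge0,
\end{equation}
its coefficients and the rates of $\hA$ are, for $n\ge0$,
\begin{gather}
\tilde s_n=\frac{d_n}{\pi_nh_n},\quad \tilde r_{n+1}=-\frac{d_n}{\pi_{n+1}h_{n+1}},\quad
\tilde x_n=\frac{\lambda_n\pi_nh_n}{d_n},\quad \tilde y_n=-\frac{\lambda_n\pi_nh_{n+1}}{d_n},\label{coefLU}\\
\hat\lambda_n=\mu_{n+1}\frac{h_n}{h_{n+1}}\frac{d_{n+1}}{d_n},\qquad
\hat\mu_{n+1}=\lambda_{n+1}\frac{h_{n+2}}{h_{n+1}}\frac{d_n}{d_{n+1}}.\label{ratesLU}
\end{gather}
In particular, the range of $\hat\mu_0$ is
\begin{enumerate}
\item $[0,\lambda_0+\mu_0]$, if $\mu_0>0$ and \eqref{det} holds;
\item $[0,\lambda_0B/(B-1)]$, if $\mu_0=0$ and $B<\infty$, and $[0,\lambda_0]$, if $\mu_0=0$ and $B=\infty$.
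\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop} and \eqref{block}, the normalized LU factorizations are given by \eqref{coefLU}, where $(d_n)_{n\ge0}$ is any sequence of nonzero numbers with $d_0=1$, and the off-diagonal entries of $\hA$ are \eqref{ratesLU}.

Row $n$ of $\hA$ has the same sum as row $n+1$ of $M$. In \eqref{rows} we now have $\kappa_0=1$ and $s_1u_1=\lambda_0h_1=\lambda_0+\mu_0$. Hence $\hA\one=-\hat\mu_0e_0$ if and only if $\kappa_n=1-\hat\mu_0/(\lambda_0+\mu_0)$ for all $n\ge1$. Summing the increments $d_n-d_{n-1}=\kappa_n\pi_nh_n^2$, we see that this is \eqref{dLU}.

Since $h_n>0$ and $d_0=1$, the numbers \eqref{ratesLU} are all defined and positive if and only if all $d_n$ are positive. By \eqref{pos} with $b=1$ and $W=S-1$, this is \eqref{condLU}. Finally, $S=\infty$ in case (1) and $S=B$ in case (2).
\end{proof}

\section{The UL factorization and its Darboux transformation}\label{sec4}

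We return to the matrices \eqref{factors} and write $\tA=\cA_L\cA_U$. Call a pair $(x_0,\tilde\mu_0)\in\mathbb{R}\times[0,\infty)$ \emph{admissible} if there is a normalized factorization $\cA=\cA_U\cA_L$, with this value of the entry $x_0$, for which $\tA$ is a birth--death generator with absorption rate $\tilde\mu_0$. The first row of $\tA$ has sum $x_0+y_0$, so such a factorization must have $y_0=-X$, where
\[
X=x_0+\tilde\mu_0.
\]
Let $u$ be the sequence \eqref{u} for this $X$, and put
\[
T=\sum_{n=0}^\infty\pi_nu_n^2,\qquad X_*=\mu_0+\frac1A,\qquad q_n=1-\frac{a_n}{A}.
\]
Note that $q_n>0$ for all $n$, and that $q_n=1$ if $A=\infty$.

\begin{theorem}[{\cite[Section~4]{AD1}}]\label{thUL}
The pair $(x_0,\tilde\mu_0)$ is admissible if and only if
\begin{equation}\label{condUL}
0<X\le X_*\qquad\text{and}\qquad 0\le\tilde\mu_0\le X/T.
\end{equation}
The factorization is then unique. Its coefficients are \eqref{coef}, and the rates $\tilde\lambda_n=M_{n,n+1}$ and $\tilde\mu_{n+1}=M_{n+1,n}$ of $\tA$ are \eqref{rates}, with
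\begin{equation}\label{dUL}
d_n=X-\tilde\mu_0\sum_{k=0}^n\pi_ku_k^2,\quad n\ge-1.
\end{equation}
If \eqref{det} holds, the admissible pairs fall into two regimes:
\begin{enumerate}
\item If $0<X<X_*$, then $T=\infty$. The admissible pairs of this kind are those with $\tilde\mu_0=0$ and $0<x_0<X_*$.
\item If $0<X=X_*$, then $T=\sum_{n\ge0}\pi_nq_n^2$, which equals $B$ when $A=\infty$. The admissible pairs of this kind are those with $0\le\tilde\mu_0\le X_*/T$ and $x_0=X_*-\tilde\mu_0$. When $T=\infty$, only $(X_*,0)$ remains.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop}, where now $M=\tA$. By \eqref{rows}, $\tA\one=-\tilde\mu_0e_0$ if and only if $\kappa_n=-\tilde\mu_0$ for all $n\ge0$. This is \eqref{dUL}, which proves uniqueness. Note that \eqref{dUL} gives $d_0=x_0$, as required by \eqref{coef}.

We claim that the pair is admissible if and only if
\begin{equation}\label{signs}
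u_n>0\quad(n\ge0)\qquad\text{and}\qquad d_n>0\quad(n\ge-1).
\end{equation}
If \eqref{signs} holds, then \eqref{coef} defines a factorization, and the entries \eqref{rates} are positive. Conversely, suppose that there is a factorization for which these entries are positive. Then $d_0=M_{0,1}>0$, $d_{-1}=d_0+\tilde\mu_0>0$ and $u_0=1$. If $d_{n-1}$, $d_n$ and $u_n$ are positive, then $M_{n+1,n}>0$ gives $u_{n+1}>0$, after which $M_{n+1,n+2}>0$ gives $d_{n+1}>0$. The claim follows by induction.

By \eqref{pos} applied to \eqref{u}, the first half of \eqref{signs} says that $X-\mu_0\le1/A$. Given this, \eqref{pos} applied to \eqref{dUL} shows that the second half says that $X>0$ and $\tilde\mu_0\le X/T$. This proves \eqref{condUL}.

Now assume \eqref{det} and $0<X\le X_*$. Then $S=\infty$. Indeed, for $\mu_0>0$ this is \eqref{det}, while for $\mu_0=0$ the inequality $X_*>0$ means that $A<\infty$, so that $S=B=\infty$. With $\theta=X/X_*\in(0,1]$, formula \eqref{u} reads
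\begin{equation}\label{convex}
u_n=(1-\theta)h_n+\theta q_n.
\end{equation}
If $\theta<1$, this gives $T\ge(1-\theta)^2S=\infty$. If $\theta=1$, it gives $u=q$. The remaining assertions of (1) and (2) are now \eqref{condUL}.
\end{proof}

\begin{remark}
In \cite{AD1} the two theorems start from the explicit coefficients, namely \eqref{coefLU} with \eqref{dLU}, and \eqref{coef} with \eqref{dUL}. They state when the reversed product is a generator. Our statements contain that formulation. Whenever no denominator vanishes, the proofs show that these coefficients give the only normalized factorization with the prescribed row sums of the reversed product (and the prescribed $x_0$ in the UL case). That product is thus a generator exactly when \eqref{condLU}, respectively \eqref{condUL}, holds.
\end{remark}

\begin{remark}
Condition \eqref{det} cannot be removed from Theorem~\ref{thUL}(1). If it fails, then $S<\infty$ and $X_*>0$. For $0<X\le X_*$ we have $0<u_n\le h_n$, so $T\le S<\infty$. By \eqref{condUL}, every such $X$ is then compatible with a positive absorption rate $\tilde\mu_0$.
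\end{remark}

\section{The $M/M/1$ queue}\label{sec5}

As an illustration we recover the ranges found in \cite[Section~5]{AD1}. Let $\lambda_n=\lambda$ and $\mu_{n+1}=\mu$ for $n\ge0$, and let $\mu_0\ge0$. Then
\[
\pi_n=(\lambda/\mu)^n,\qquad 1/A=\max\{\lambda-\mu,0\},\qquad 1/B=\max\{1-\lambda/\mu,0\}.
\]
Condition \eqref{det} always holds. If $\lambda\ge\mu$, then $S\ge B=\infty$. If $\lambda<\mu$, then $A=\infty$, and the bound $h_n\ge\mu_0/(\mu\pi_n)$, $n\ge1$, shows that $S=\infty$ when $\mu_0>0$.

\smallskip

\noindent\textbf{LU factorization.} By Theorem~\ref{thLU}, the rate $\hat\mu_0$ ranges over $[0,\lambda+\mu_0]$ if $\mu_0>0$, and over $[0,\max\{\lambda,\mu\}]$ if $\mu_0=0$.

\smallskip

\noindent\textbf{UL factorization.} Here $X_*=\mu_0+\max\{\lambda-\mu,0\}$ and $q_n=\min\{1,\mu/\lambda\}^n$. Hence $\pi_nq_n^2=\rho^n$, where $\rho=\min\{\lambda/\mu,\mu/\lambda\}$. By Theorem~\ref{thUL}, no pair is admissible if $X_*=0$. Otherwise the admissible pairs are $(x_0,0)$ with $0<x_0<X_*$, and $(X_*-\tilde\mu_0,\tilde\mu_0)$ with $0\le\tilde\mu_0\le(1-\rho)X_*$.

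\section{Concluding remarks}\label{sec6}

Away from the boundary, the rates \eqref{rates} can be read in three steps. Conjugating $\cA$ by $u$ gives the rates $\lambda_nu_{n+1}/u_n$ and $\mu_{n+1}u_n/u_{n+1}$ of a Doob transform. Births and deaths are then interchanged, as in the duality of \cite{KM2}. The quotients of consecutive terms of $d$ amount to a second Doob transform. Kuznetsov and Yuan \cite{KY} construct Darboux transforms of diffusions by the same three steps, and particular cases for birth--death processes are identified in \cite{AD1,AD2}.

This reading explains the form of the criteria. Each of the two conjugating sequences must be positive, and each is an affine function of the partial sums of a positive series, so each contributes one upper bound through \eqref{pos}. In the LU case the first sequence is $h$, which is always positive, and only the bound on the absorption rate is left.

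\end{document}
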